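\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\triangleq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{How Many Links Does an Asynchronous Network Need to Reproduce a Fusion Center?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao and Sayed showed that every primitive asynchronous diffusion network behaves like a centralized (batch) solution whose random fusion coefficients have a suitable mean and covariance. We start instead from a batch solution with $N$ agents and ask how many links a network needs in order to reproduce these moments. Suppose the relative fluctuations of the coefficients have a covariance of norm at most $\beta<1$, and let $\kappa$ be the condition number of the covariance of the coefficients relative to a Dirichlet covariance. We show that, for fixed $\beta$, the worst-case number of links is of exact order $N\min\{\kappa,N\}$. If the covariance need only be reproduced within a factor $\gamma\le\kappa$, the exact order is $N\min\{\kappa/\gamma,N\}$. Without the restriction on the fluctuations, there is for every $N\ge5$ an open set of batch solutions that need all $N(N-1)$ links. This answers in the negative the converse question on moments that Zhao and Sayed left open. In contrast, for a given problem with spatially uncorrelated gradient noise, the mean-square performance of any primitive batch solution can be matched to first order on any connected topology.
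\end{abstract}

\begin{IEEEkeywords}
Diffusion adaptation, asynchronous networks, batch solutions, random stochastic matrices, spectral sparsification, Lyapunov inequality.
\end{IEEEkeywords}

\section{Introduction}

In \cite{ZS1,ZS2,ZS3}, Zhao and Sayed studied diffusion networks whose step-sizes and combination matrices $\bm A_i$ vary randomly with time. They found that, for small step-sizes, the combination matrices affect performance through a probability vector $\bar p$ and a matrix $P_p$ whose entries add up to one, defined by
\begin{equation}\label{eq:perron}
(\E\bm A_i)\,\bar p=\bar p,\qquad \E(\bm A_iP_p\bm A_i^\T)=P_p
\end{equation}
For every primitive network, they constructed a random vector $\bm\pi_i$ of fusion coefficients such that
\begin{equation}\label{eq:match}
\E\,\bm\pi_i=\bar p,\qquad \E\,\bm\pi_i\bm\pi_i^\T=P_p
\end{equation}
A fusion center that uses $\bm\pi_i$ then has, to first order, the same convergence rates and mean-square-deviation (MSD) as the network. In \cite[Sec.~IV-B]{ZS3} they left open whether, conversely, every primitive batch solution satisfies \eqref{eq:match} for some partially-connected network. They also phrased this question in terms of equivalent performance.

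A network with a single missing link is partially-connected, but it saves almost no communication. We therefore consider two quantitative questions:
\begin{enumerate}
\item How many links are needed to enforce \eqref{eq:match}, and which property of the batch solution governs this number?
\item How many links are saved if \eqref{eq:match} is required only approximately, or if only the MSD is to be matched?
\end{enumerate}
Table~\ref{tab} collects the answers. For moderate fluctuations, the worst-case number of links per agent is proportional to a condition number $\kappa$ of the covariance of $\bm\pi_i$, until it saturates at order $N$. For large fluctuations, every link may be needed even when $\kappa<7$. The question of \cite{ZS3} thus has a negative answer for the moments \eqref{eq:match}. It has a positive answer for the performance on a given problem.

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
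\caption{Worst-case number of directed links needed to reproduce a primitive batch solution. The parameters $\kappa$, $\beta$, and $\gamma$ are defined in Section~\ref{sec:params}.}
\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\bfseries Quantity matched & \bfseries Batch solutions & \bfseries Links & \bfseries Theorem\\
\hline\hline
Mean and covariance & fixed $\beta<1$ & $\Theta(N\min\{\kappa,N\})$ & \ref{th:upper}, \ref{th:lower}\\
\hline
Mean, and covariance within a factor $\gamma$ & fixed $\beta<1$ & $\Theta(N\min\{\kappa/\gamma,N\})$ & \ref{th:upper}, \ref{th:lower}\\
\hline
Mean and covariance & all, $N\ge5$ & $N(N-1)$ & \ref{th:rigid}\\
\hline
Rates and MSD \eqref{eq:msd}, for all problems & $\beta<1$ & at most $15N$ & \ref{th:msd}(a)\\
\hline
Rates and MSD \eqref{eq:msd}, for one problem & all & at most $2(N-1)$ & \ref{th:msd}(b)\\
\hline
\end{tabular}
\end{table}

Earlier studies of products of random stochastic matrices mostly treat the forward problem. They compute or bound the moments of the limit for a given network \cite{TJ,PTJ,FH}, or they identify networks whose limit has a Dirichlet distribution \cite{CL,McK}. The design results in \cite{CBL,BB} produce a prescribed \emph{deterministic} limit on a connected graph. Sparse linear dynamics with a prescribed stationary covariance have been sought by $\ell_1$ methods in \cite{L1}. We are not aware of earlier bounds on the number of links needed for a prescribed covariance of the limit, or of an earlier answer to the question in \cite{ZS3}. Our upper bound relies on the sparsifiers of Batson, Spielman, and Srivastava \cite{BSS} and on a theorem of Ball and Prodromou \cite{BP}. Lower bounds for spectral sparsification \cite{BSS,ST} do not give our lower bound, because a matching network is not required to approximate any given Laplacian.

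Random quantities are written in boldface. We write $e_k$ for the $k$-th basis vector, $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle X,Y\rangle=\Tr(X^\T Y)$, and $\preceq$ for the positive semi-definite order. Throughout, $N\ge2$. The longer proofs are in the appendices.

\section{Network and Batch Models}

\subsection{The Two Implementations}

The agents have costs $J_k(w)$ with a common minimizer $w^o$, and random step-sizes $\bm\mu_k(i)$. The diffusion strategy and the batch solution of \cite{ZS3} are
\begin{align}
\bm w_{k,i}&=\sum_{\ell=1}^N\bm a_{\ell k}(i)\big[\bm w_{\ell,i-1}-\bm\mu_\ell(i)\widehat{\nabla J_\ell}(\bm w_{\ell,i-1})\big]\label{eq:diff}\\
\bm w_{c,i}&=\bm w_{c,i-1}-\sum_{k=1}^N\bm\pi_k(i)\bm\mu_k(i)\widehat{\nabla J_k}(\bm w_{c,i-1})\label{eq:batch}
\end{align}
As in \cite{ZS3}, both use the same step-size model. The matrices $\bm A_i=[\bm a_{\ell k}(i)]$ and the vectors $\bm\pi_i$ are i.i.d.\ over time and independent of all other variables, so we usually drop the index $i$.

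A \emph{network} is thus a random matrix $\bm A$ with nonnegative entries and $\bm A^\T\one=\one$. Its entries may be correlated. Let $\bar A=[\bar a_{\ell k}]\defeq\E\bm A$. A \emph{link} is an ordered pair $(\ell,k)$ with $\ell\ne k$ and $\bar a_{\ell k}>0$. The network is \emph{primitive} if $\E(\bm A\otimes\bm A)$ is a primitive matrix. In that case $\bar A$ is primitive, there are at least $N$ links, and \eqref{eq:perron} determines $\bar p$ and $P_p=[p_{k,\ell}]$ uniquely. Moreover, $P_p\one=\bar p$, and $C_p\defeq P_p-\bar p\bar p^\T$ is positive semi-definite with $C_p\one=0$ \cite[Lemma~3]{ZS3}.

A \emph{batch solution} is a random probability vector $\bm\pi$. We denote its mean by $\bar\pi$, its covariance by $C_\pi$, and its second moment by $P_\pi=C_\pi+\bar\pi\bar\pi^\T$. It is \emph{primitive} if all entries of $P_\pi$ are positive. The fully-connected network $\bm A=\bm\pi\one^\T$ then satisfies \eqref{eq:match}.

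\subsection{Matching Conditions and Relevant Parameters}\label{sec:params}

For $\gamma\ge1$, we say that a primitive network \emph{$\gamma$-matches} a primitive batch solution if
\begin{equation}\label{eq:gmatch}
\bar p=\bar\pi,\qquad \gamma^{-1}C_\pi\preceq C_p\preceq C_\pi
\end{equation}
The case $\gamma=1$ is \eqref{eq:match}. Introduce
\begin{equation}
D\defeq\diag(\bar\pi),\qquad \Gamma\defeq D-\bar\pi\bar\pi^\T
\end{equation}
Every Dirichlet distribution with mean $\bar\pi$ has a covariance proportional to $\Gamma$. The \emph{condition number} of $\bm\pi$ is the least $\kappa$ (possibly infinite) such that
\begin{equation}\label{eq:kappa}
\theta\,\Gamma\preceq C_\pi\preceq\kappa\theta\,\Gamma\quad\text{for some }\theta>0
\end{equation}
The \emph{fluctuation level} of $\bm\pi$ is
\begin{equation}
\beta\defeq\|D^{-1}C_\pi D^{-1}\|
\end{equation}
which is the norm of the covariance of the ratios $\bm\pi_k/\bar\pi_k$. The condition $\beta<1$ allows weakly correlated coefficients to fluctuate by a fixed fraction of their means, however large $N$ is.

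\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
For a primitive network, $L\defeq\bar A-I$ satisfies $LC_p+C_pL^\T\preceq0$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:perron}, $C_p-\bar AC_p\bar A^\T=\E[(\bm A-\bar A)P_p(\bm A-\bar A)^\T]\succeq0$. Hence $LC_p+C_pL^\T\preceq-LC_pL^\T\preceq0$.
\end{IEEEproof}

\begin{lemma}[Bounded vectors with a given covariance]\label{lem:cube}
Every $m\times m$ matrix $\Sigma$ with $0\preceq\Sigma\preceq I$ is the covariance of a zero-mean random vector with values in $[-1,1]^m$.
\end{lemma}
\begin{IEEEproof}
Ball and Prodromou \cite{BP} proved that, for each subspace $V\subseteq\R^m$, there is a random vector $\bm x$ in $V\cap[-1,1]^m$ such that $\E\,\bm x\bm x^\T$ dominates the identity on $V$. Let $S$ be symmetric with positive part $S_+$, and take $V$ to be the range of $S_+$. Then $\E\,\bm x^\T S\bm x\ge\Tr S_+\ge\Tr(S\Sigma)$. Thus no hyperplane strictly separates $\Sigma$ from the compact convex hull of $\{xx^\T:x\in[-1,1]^m\}$, and $\Sigma$ lies in this hull. An independent random sign makes the mean zero.
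\end{IEEEproof}

In particular, let $\bar\pi$ be a positive probability vector, and let $0\preceq C\preceq\beta D^2$ with $C\one=0$ and $\beta<1$. Lemma~\ref{lem:cube} gives a zero-mean $\bm z$ with covariance $D^{-1}CD^{-1}$ and $|\bm z_k|\le\sqrt\beta$. The variable $\bar\pi^\T\bm z$ has zero variance, so $\bm\pi=D(\one+\bm z)$ is a primitive batch solution with moments $\{\bar\pi,C\}$.

\section{Matching I: Moderate Fluctuations}

\subsection{Constructing Sparse Networks}

\begin{theorem}[Sufficient number of links]\label{th:upper}
Let $1\le\gamma\le\kappa<\infty$ and $0<\beta<1$. Every primitive batch solution with condition number at most $\kappa$ and fluctuation level at most $\beta$ is $\gamma$-matched by a primitive network with
\begin{equation}
\boxed{\ \text{number of links}\le\frac{7000}{(1-\beta)^3}\,N\min\Big\{\frac\kappa\gamma,\,N\Big\}\ }
\end{equation}
The links are bidirectional and the self-weights are always positive.
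\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The bound does not depend on $\bar\pi$, and the match is exact when $\gamma=1$. The mean matrix $\bar A$ of the network is a sparse approximation of $\bar\pi\one^\T$, and the random weights are
\begin{equation}\label{eq:rule}
\bm a_{\ell k}=\bar a_{\ell k}\Big(1+\bm z_\ell-\sum_{j=1}^N\bar a_{jk}\bm z_j\Big)
\end{equation}
for a suitable zero-mean vector $\bm z$. Agent $k$ uses only the entries of $\bm z$ in its neighborhood. These entries are correlated across the network, so an implementation needs a shared random seed.

\subsection{Batch Solutions That Need Many Links}

Suppose $C_\pi$ is $\kappa$ times larger on a subspace than on its complement. Lemma~\ref{lem:lyap} then forces this subspace to be nearly invariant under $\bar A$. We will show that a sparse $\bar A$ cannot have this property for a random subspace, even though $\bar A$ is chosen after the subspace is known. Let $\Pi_0\defeq I-\one\one^\T/N$.

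\begin{lemma}[Two-sided compression of sparse matrices]\label{lem:gauss}
There are absolute constants $\alpha,\sigma\in(0,1)$ with the following property. Let $n=\lceil\alpha N\rceil$ and $s=\lceil\sigma N\rceil$. With probability tending to one as $N\to\infty$, an $N\times n$ matrix $G$ of independent standard Gaussian entries satisfies:
\begin{enumerate}
\item[(a)] $\|G\|\le2\sqrt N$, and $\|\Pi_0Gy\|\ge\frac12\sqrt N\|y\|$ for all $y\in\R^n$;
\item[(b)] $\frac12\sqrt n\|x\|\le\|G^\T x\|\le2\sqrt n\|x\|$ for all $x$ with at most $s$ nonzero entries;
\item[(c)] $\|G^\T XG\|_F\le\frac1{32}\sqrt{Nn}\,\|X\|_F$ for all $X$ with zero trace and at most $s$ nonzero entries in each row and each column.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

Parts (a) and (b) are standard. Two-sided sketches of matrices with sparse rows and columns were studied in \cite{DSBN}, with sparse binary sketching matrices and up to logarithmic factors. Part (c) allows $s$ to be proportional to $N$, which is why the next bound has no logarithmic loss.

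\begin{theorem}[Necessary number of links]\label{th:lower}
There is an absolute constant $c>0$ such that the following holds for all $N$, $1\le\gamma\le\kappa<\infty$, and $0<\beta<1$. There is a primitive batch solution with $\bar\pi=\one/N$, condition number at most $\kappa$, and fluctuation level at most $\beta$, such that every primitive network that $\gamma$-matches it satisfies
\begin{equation}
\boxed{\ \text{number of links}\ge c\,N\min\Big\{\frac\kappa\gamma,\,N\Big\}\ }
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

For fixed $\beta$, Theorems~\ref{th:upper} and~\ref{th:lower} agree up to a constant factor for all $N$, $\kappa$, and $\gamma$. The lower bound allows directed topologies and arbitrarily correlated weights. It does not weaken as $\beta\to0$, although a deterministic fusion rule can be reproduced on a tree.

\section{Matching II: Arbitrary Fluctuations}

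When the fluctuations are large, a small condition number no longer helps.

\begin{theorem}[Batch solutions that need every link]\label{th:rigid}
Let $N\ge5$, and let $\mathbb S$ be the affine space of symmetric $N\times N$ matrices whose entries add up to one. There is a nonempty open set $\mathcal U\subset\mathbb S$ such that every $P\in\mathcal U$ is the second moment of a primitive batch solution, and every primitive network with $P_p\in\mathcal U$ satisfies
\begin{equation}
\boxed{\ \bar a_{\ell k}>0\quad\text{for all }\ell\ne k\ }
\end{equation}
If $N$ is a multiple of five, $\mathcal U$ can be chosen so that these batch solutions have condition number less than $7$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rigid}.
\end{IEEEproof}

No partially-connected network satisfies \eqref{eq:match} for these batch solutions. Since $\mathcal U$ is open, their moments are not even limits of the moments of such networks. The examples are perturbations of a simple rule: the agents form five groups arranged in a ring, and at each iteration the fusion center polls two agents from adjacent groups.

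\section{Matching III: Mean-Square Performance}

In the setting of \cite{ZS2,ZS3}, the gradient noises of different agents are uncorrelated. Let $H_k$ and $R_k$ be the Hessian and the noise covariance of agent $k$ at $w^o$, in the notation of those works, and let $H=\sum_k\bar p_k(\E\bm\mu_k)H_k$. By \cite[Table~I]{ZS3}, up to higher-order terms in the step-sizes, the mean and mean-square rates of the network are $1-\lambda_{\min}(H)$ and its square, and its MSD is
\begin{equation}\label{eq:msd}
\frac14\sum_{k=1}^Np_{k,k}\,(\E\bm\mu_k^2)\Tr(H^{-1}R_k)
\end{equation}
The same expressions hold for the batch solution with $\{\bar\pi,P_\pi\}$ in place of $\{\bar p,P_p\}$. They involve only the diagonal of the second moment, which takes far fewer links to reproduce.

\begin{theorem}[Matching rates and MSD]\label{th:msd}
Let $\bm\pi$ be a primitive batch solution.
\begin{enumerate}
\item[(a)] Suppose $[C_\pi]_{kk}<\bar\pi_k^2$ for all $k$, as is the case when $\beta<1$. Then a primitive network with at most $15N$ links has $\bar p=\bar\pi$ and $p_{k,k}=[P_\pi]_{kk}$ for all $k$.
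\item[(b)] For any $c_1,\dots,c_N\ge0$ and any connected undirected graph on the agents, a primitive network whose links lie in that graph has $\bar p=\bar\pi$ and $\sum_kc_kp_{k,k}=\sum_kc_k[P_\pi]_{kk}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:msd}.
\end{IEEEproof}

The network in (a) matches the rates and \eqref{eq:msd} for all costs and noise levels at once. In (b), the choice $c_k=(\E\bm\mu_k^2)\Tr(H^{-1}R_k)$ matches them for a given problem, with no restriction on $\bm\pi$. That network depends on the problem through a single scalar.

\section{A Case Study: Correlated Gradient Noise}

The whole second moment matters once the noises are correlated across agents. Take $J_k(w)=\frac12(w-w^o)^2$ with $w\in\R$ and a common deterministic step-size $\mu\in(0,1)$. Let the vectors $\bm v_i\in\R^N$ of gradient noises be i.i.d.\ with zero mean and covariance $R$. The errors in \eqref{eq:diff} and \eqref{eq:batch} then obey
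\begin{equation}
\widetilde{\bm w}_i=\bm A_i^\T[(1-\mu)\widetilde{\bm w}_{i-1}+\mu\bm v_i],\qquad
\widetilde{\bm w}_{c,i}=(1-\mu)\widetilde{\bm w}_{c,i-1}+\mu\bm\pi_i^\T\bm v_i
\end{equation}
Let $P^{(0)}=e_ke_k^\T$ and $P^{(t+1)}=\E(\bm AP^{(t)}\bm A^\T)$. By primitivity, $P^{(t)}\to P_p$ geometrically. Iterating the error recursions gives, for a fixed network,
\begin{align}
\mathrm{MSD}_k&=\mu^2\sum_{t\ge0}(1-\mu)^{2t}\Tr(P^{(t+1)}R)=\frac{\mu}{2-\mu}\big[\bar p^\T R\bar p+\Tr(C_pR)\big]+O(\mu^2)\\
\mathrm{MSD}^{\rm cent}&=\frac{\mu}{2-\mu}\big[\bar\pi^\T R\bar\pi+\Tr(C_\pi R)\big]
\end{align}
The two agree to first order for every $R$ if, and only if, \eqref{eq:match} holds. The trace terms are the degradation caused by asynchrony, and \eqref{eq:gmatch} requires this degradation to be reproduced within a factor $\gamma$ for every $R$.

\section{Conclusion}

We determined how many links an asynchronous network needs, in the worst case, to reproduce the first two moments of a fusion center. The number is of order $N\min\{\kappa/\gamma,N\}$ for moderate fluctuations, and it is exactly $N(N-1)$ for exact matching in general when $N\ge5$. Matching only the MSD under uncorrelated noise takes $O(N)$ links in the two senses of Theorem~\ref{th:msd}. We have not determined the best dependence on $\beta$ in Theorem~\ref{th:upper}, whether Theorem~\ref{th:rigid} holds for $N=3,4$, or whether the variance condition in Theorem~\ref{th:msd}(a) can be removed.

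\appendices

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

Let $u=D^{1/2}\one$ and $Q=I-uu^\T=D^{-1/2}\Gamma D^{-1/2}$, and set
\begin{equation}
\kappa'=\kappa/\gamma,\qquad\epsilon=(1-\beta)/6,\qquad\delta^2=\epsilon^3/\kappa'
\end{equation}
By \eqref{eq:kappa}, the eigenvalues of $D^{-1/2}C_\pi D^{-1/2}$ on $u^\perp$ lie in $[\theta,\kappa\theta]$. Replace each eigenvalue $\lambda$ by $\min\{\lambda,\kappa'\theta\}\in[\lambda/\gamma,\lambda]$, and call the resulting matrix $C$. Then
\begin{equation}\label{eq:Cprops}
\theta Q\preceq C\preceq\kappa'\theta Q,\qquad D^{-1/2}CD^{-1/2}\preceq\beta I
\end{equation}
It suffices to construct a network with $P_p=D^{1/2}(uu^\T+C)D^{1/2}$.

\emph{The mean matrix.} By \cite[Thm.~1.1]{BSS}, for every $d>1$, a weighted graph on $N$ vertices with Laplacian $\Gamma$ has a reweighted subgraph with at most $\lceil d(N-1)\rceil$ edges whose Laplacian $\Gamma'$ satisfies
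\begin{equation}
\Big(\frac{\sqrt d-1}{\sqrt d+1}\Big)^2\Gamma\preceq\Gamma'\preceq\Gamma
\end{equation}
Our $\Gamma$ is the Laplacian of the complete graph with weights $\bar\pi_k\bar\pi_\ell$. Take $d=16/\delta^2$, so that the factor on the left is at least $1-\delta$, and put $\bar A=I-\Gamma'D^{-1}$. This matrix is left-stochastic, with $\bar a_{kk}\ge1-\Gamma_{kk}/\bar\pi_k=\bar\pi_k>0$. Its graph is undirected and connected, so it is primitive. It has at most $2dN=6912\,\kappa'N/(1-\beta)^3$ links, and trivially at most $N^2$. Moreover,
\begin{equation}
D^{-1/2}\bar AD^{1/2}=uu^\T+F,\qquad0\preceq F\preceq\delta Q
\end{equation}

\emph{The random weights.} Let $\mathcal K=\{\Sigma:0\preceq\Sigma\preceq(1+\epsilon)C\}$, and fix $\Sigma\in\mathcal K$. For a zero-mean vector $\bm y$ with covariance $\Sigma$, we have $u^\T\bm y=0$ almost surely. Put
\begin{equation}
\bm z=D^{-1/2}\bm y,\qquad\bm z'=\bar A^\T\bm z=D^{-1/2}F\bm y
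\end{equation}
By \eqref{eq:Cprops}, the covariance of $\bm z$ has norm at most $(1+\epsilon)\beta\le1-5\epsilon\le(1-\epsilon)(1-2\epsilon)^2$. Also,
\begin{equation}
F\Sigma F\preceq(1+\epsilon)\delta^2\kappa'\theta Q\preceq(1+\epsilon)\epsilon^3C
\end{equation}
so the covariance of $\bm z'$ has norm at most $\epsilon^3$. The norm of a positive semi-definite block matrix is at most the sum of the norms of its diagonal blocks. Hence the vector $(\bm z/(1-2\epsilon),\,\bm z'/\epsilon)\in\R^{2N}$ has covariance at most $I$.

Apply Lemma~\ref{lem:cube} to this covariance. The linear relations among the entries of a zero-mean vector are determined by its covariance. We may therefore choose the law of $\bm y$ so that
\begin{equation}\label{eq:zbound}
\|\bm z\|_\infty\le1-2\epsilon,\qquad\|\bm z'\|_\infty\le\epsilon
\end{equation}
Define $\bm A$ by \eqref{eq:rule}. Its columns add up to one, its mean is $\bar A$, and $\bm a_{\ell k}\ge\epsilon\bar a_{\ell k}$. It is therefore a primitive network with the links of $\bar A$.

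\emph{Choice of $\Sigma$.} Let
\begin{equation}
\bm B\defeq D^{-1/2}\bm AD^{1/2}=(I+\diag\bm z)(uu^\T+F)-(uu^\T+F)\diag\bm z'
\end{equation}
Then $u^\T\bm B=u^\T$ and $\bm Bu=u+(I-F^2)\bm y$. For $v\perp u$,
\begin{equation}
\bm Bv=(I+\diag\bm z)Fv-u\,\bm y^\T Fv-F(\diag\bm z')v
\end{equation}
Since $\|\bm y\|\le\|\bm z\|_\infty\le1$, we get $\|\bm Bv\|\le4\delta\|v\|$ from \eqref{eq:zbound}. The matrix $\bm B$ is affine in $\bm y$, so $\mathcal T(\Sigma)\defeq\E(\bm BC\bm B^\T)$ depends only on $\Sigma$ and is affine in it. It satisfies
\begin{equation}\label{eq:Tbound}
0\preceq\mathcal T(\Sigma)\preceq16\delta^2\kappa'\theta Q=16\epsilon^3\theta Q\preceq C
\end{equation}
Let $W=(I-F^2)^{-1}$. The matrix $WCW-C$ annihilates $u$ and has norm at most $[(1-\delta^2)^{-2}-1]\kappa'\theta\le3\epsilon^3\theta$. Hence $WCW\preceq(1+\epsilon)C$. Together with \eqref{eq:Tbound}, this shows that $\Sigma\mapsto W[C-\mathcal T(\Sigma)]W$ maps the compact convex set $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $\Sigma$, for which
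\begin{equation}
\E[\bm B(uu^\T+C)\bm B^\T]=uu^\T+(I-F^2)\Sigma(I-F^2)+\mathcal T(\Sigma)=uu^\T+C
\end{equation}
Uniqueness in \eqref{eq:perron} gives the required $P_p$.

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

We first choose $\alpha<1/256$ sufficiently small, then $\sigma$ sufficiently small in terms of $\alpha$, and then let $N$ grow.

The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. This gives (a), since $\Pi_0\bm G$ is an $(N-1)\times n$ standard Gaussian matrix in a basis of $\one^\perp$. A union bound over the at most $(eN/s)^s$ sets of $s$ rows gives (b). Both fail with exponentially small probability. For $B\in\R^{N\times n}$, let
\begin{equation}
\rho(B)\defeq\max\{\|B^\T x\|:\|x\|\le1,\ x\text{ has at most }s\text{ nonzero entries}\}
\end{equation}
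Since $\rho(B)\le\|B\|_F$, it also follows that $\E\rho(\bm G)^2\le5n$ for large $N$.

For (c), we use the principle that a data-dependent choice of small relative entropy causes little bias \cite{RZ}. Related Wasserstein bounds for projections of Gaussian data onto a fixed number of directions appear in \cite{MZ}. Here the principle is applied to all ranks simultaneously.

\emph{Reduction to a fixed spectrum.} Let $\mathcal X$ be the set of matrices in (c) with $\|X\|_F\le1$, and let
\begin{equation}
T(G)\defeq\max_{X\in\mathcal X}\|G^\T XG\|_F=\max_{X\in\mathcal X}\ \max_{\|Y\|_F\le1}\langle X,GYG^\T\rangle
\end{equation}
Let $\mathcal L$ be the set of tridiagonal $n\times n$ matrices $\Lambda$ with $\|\Lambda\|_F\le1$ and
\begin{equation}
\Lambda\Lambda^\T=\Lambda^\T\Lambda=\diag(\lambda_1^2,\dots,\lambda_n^2),\qquad\lambda_1^2\ge\dots\ge\lambda_n^2
\end{equation}
By their real canonical forms, the symmetric and skew-symmetric parts of $Y$ are each of the form $U\Lambda U^\T$, with $U$ orthogonal and $\Lambda\in\mathcal L$. The set $\mathcal L$ contains a $\frac14$-net $\mathcal L_0$ for the Frobenius norm with at most $9^{3n}\le e^{7n}$ points. Put $\Phi_\Lambda(B)=\max_{X\in\mathcal X}\langle X,B\Lambda B^\T\rangle$. Replacing $\Lambda$ by a nearest net point changes $\Phi_\Lambda(GU)$ by at most $T(G)/4$. Therefore
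\begin{equation}
T(G)\le4\max_{\Lambda\in\mathcal L_0}\max_U\Phi_\Lambda(GU)
\end{equation}
Fix $\Lambda\in\mathcal L_0$. Let $\mathcal E$ be the event that (a) and (b) hold and that $\Phi_\Lambda(\bm GU)>\sqrt{Nn}/128$ for some orthogonal $U$. It suffices to show that $\mathbb P(\mathcal E)<e^{-8n}$ for all $N$ beyond an absolute constant.

Suppose otherwise, and from now on let $\bm G$ have the Gaussian law conditioned on $\mathcal E$. Let $\bm U$ be the first element of a fixed dense sequence of orthogonal matrices for which the inequality defining $\mathcal E$ holds. For a matrix $B$ with columns $b_j$, write
\begin{equation}
\|B\|_\Lambda^2\defeq\sum_j\lambda_j^2\|b_j\|^2=\|B\Lambda\|_F^2=\|B\Lambda^\T\|_F^2
\end{equation}
We show that $\bm G\bm U$ is close to a standard Gaussian matrix in this seminorm.

\emph{Smoothing the choice of $\bm U$.} Let $\eta=(n/N)^{1/4}\le1/4$, and let $\bm\Xi$ be an independent $n\times n$ standard Gaussian matrix. Let $\widehat{\bm U}$ be the Gram--Schmidt orthonormalization of the columns of $\bm M=\bm\Xi+\sqrt n\,\bm U/\eta$, and put $\bm B=\bm G\widehat{\bm U}$. With $\bm t=\eta\|\bm\Xi\|/\sqrt n$, the columns satisfy
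\begin{equation}\label{eq:gs}
\|\widehat{\bm u}_j-\bm u_j\|\le6\bm t\quad\text{for every }j
\end{equation}
This is trivial if $\bm t>1/3$. Otherwise, let $\bm M'=\eta\bm M/\sqrt n$, so that $\|\bm M'-\bm U\|=\bm t$. If $a$ is supported on the first $j-1$ coordinates, then $|\bm u_j^\T\bm M'a|\le\bm t\|a\|\le2\bm t\|\bm M'a\|$. Thus the projection of $\bm u_j$ onto the span of the first $j-1$ columns of $\bm M'$ has norm at most $2\bm t$. The component of the $j$-th column of $\bm M'$ orthogonal to this span is then within $3\bm t$ of $\bm u_j$. Normalization at most doubles this distance, which proves \eqref{eq:gs}. Since $\E\|\bm\Xi\|^2\le5n$ for large $n$ and $\|\bm G\|\le2\sqrt N$, we obtain
\begin{equation}\label{eq:smooth}
\E\|\bm G\bm U-\bm B\|_\Lambda^2\le720\,\eta^2N
\end{equation}

\emph{Coupling with a Gaussian matrix.} For $1\le r\le n$, consider the joint law of $\bm G$ and the first $r$ columns of $\bm M$. By the chain rule, its relative entropy with respect to the standard Gaussian law is
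\begin{equation}
\log\frac1{\mathbb P(\mathcal E)}+\frac{rn}{2\eta^2}\le\frac{rn}{\eta^2}
\end{equation}
The columns $\bm b_1,\dots,\bm b_r$ of $\bm B$ are a fixed function of these variables. This function maps the standard Gaussian law to the standard Gaussian law, because a Gaussian matrix times an independent orthonormal frame is Gaussian. By data processing, the relative entropy of $(\bm b_1,\dots,\bm b_r)$ is also at most $rn/\eta^2$.

Talagrand's inequality \cite{Tal} states that a law with relative entropy $h$ can be coupled to the standard Gaussian law with mean-square distance at most $2h$. Apply it successively for $j=1,\dots,n$: given the earlier pairs, couple the conditional law of $\bm b_j$ given $\bm b_1,\dots,\bm b_{j-1}$ to a standard Gaussian vector $\widetilde{\bm g}_j$. The resulting matrix $\widetilde{\bm G}$ is standard Gaussian, and the chain rule gives
\begin{equation}
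\sum_{j\le r}\E\|\bm b_j-\widetilde{\bm g}_j\|^2\le2rn/\eta^2\quad\text{for all }r
\end{equation}
The $\lambda_j^2$ are nonincreasing with sum at most one, so summation by parts yields $\E\|\bm B-\widetilde{\bm G}\|_\Lambda^2\le2n/\eta^2$. We place all variables on one space by drawing $\widetilde{\bm G}$ from its conditional law given $\bm B$. With \eqref{eq:smooth} and the choice of $\eta$, we get
\begin{equation}\label{eq:couple}
\big(\E\|\bm G\bm U-\widetilde{\bm G}\|_\Lambda^2\big)^{1/2}\le30\,\eta\sqrt N
\end{equation}

\emph{The contradiction.} For $X\in\mathcal X$, both $\|XB\|_F$ and $\|X^\T B\|_F$ are at most $\rho(B)$. From $B\Lambda B^\T-B'\Lambda B'^\T=(B-B')\Lambda B^\T+B'\Lambda(B-B')^\T$ we obtain
\begin{equation}\label{eq:lip}
|\Phi_\Lambda(B)-\Phi_\Lambda(B')|\le[\rho(B)+\rho(B')]\,\|B-B'\|_\Lambda
\end{equation}
Each entry of $\bm Z=\widetilde{\bm G}\Lambda\widetilde{\bm G}^\T-(\Tr\Lambda)I$ is a centered Gaussian quadratic form with variance at most $2$. Its fourth moment is therefore at most $15\cdot2^2=60$. Every $X\in\mathcal X$ has zero trace and at most $sN$ nonzero entries, so H\"older's inequality gives
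\begin{equation}\label{eq:typ}
\E\Phi_\Lambda(\widetilde{\bm G})=\E\max_{X\in\mathcal X}\langle X,\bm Z\rangle\le(sN)^{1/4}\,\E\Big(\sum_{k,\ell}\bm Z_{k\ell}^4\Big)^{1/4}\le(60sN^3)^{1/4}
\end{equation}
Finally, $\rho(\bm G\bm U)=\rho(\bm G)\le2\sqrt n$ and $\E\rho(\widetilde{\bm G})^2\le5n$. Combining \eqref{eq:couple}--\eqref{eq:typ} with the Cauchy--Schwarz inequality,
\begin{equation}
\frac1{128}<\frac{\E\Phi_\Lambda(\bm G\bm U)}{\sqrt{Nn}}\le130\Big(\frac nN\Big)^{1/4}+\Big(\frac{60sN}{n^2}\Big)^{1/4}
\end{equation}
The right-hand side does not depend on $\Lambda$ and tends to $130\alpha^{1/4}+(60\sigma/\alpha^2)^{1/4}$. This is less than $1/128$ for our choice of $\alpha$ and $\sigma$, a contradiction.

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

Let $h=\min\{\kappa/\gamma,N\}$, and let $h_0$ be a large absolute constant. If $h\le h_0$, take $C_\pi$ to be a small multiple of $\Gamma$. The claim then holds for $c\le1/h_0$, since primitive networks have at least $N$ links.

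Assume $h>h_0$. Then $N>h_0$, and we can fix a matrix $G$ as in Lemma~\ref{lem:gauss}. Let $\Pi$ be the orthogonal projection onto the range of $G_0=\Pi_0G$, which has rank $n$, and let $\Pi'=\Pi_0-\Pi$. By the remark after Lemma~\ref{lem:cube}, there is a primitive batch solution with
\begin{equation}
\bar\pi=\one/N,\qquad C_\pi=\frac{\beta}{\kappa N^2}\,C_0,\qquad C_0\defeq\kappa\Pi+\Pi'
\end{equation}
Its condition number is $\kappa$ and its fluctuation level is $\beta$.

Consider a primitive network with $m$ links that $\gamma$-matches it. Then $\bar A$ is doubly stochastic, so $L=\bar A-I$ satisfies $L=\Pi_0L\Pi_0$. Let $d$ be the vector with entries $d_k=-L_{kk}$, and let $\tau=\one^\T d/N>0$. The off-diagonal entries of row $k$ of $L$ are nonnegative and add up to $d_k$. The same holds for column $k$. In particular, $\|L\|_F\le\sqrt2\|d\|$.

\emph{The range of $\Pi$ is nearly invariant.} A positive multiple $C$ of $C_p$ satisfies $C_0\preceq C\preceq\gamma C_0$. On $\one^\perp$, its $n$ largest eigenvalues are at least $\kappa$ and the others are at most $\gamma$. Let $\widehat\Pi$ project onto the span of the eigenvectors of the $n$ largest. From $\kappa\widehat\Pi\preceq\gamma C_0$ we get $\kappa\Pi'\widehat\Pi\Pi'\preceq\gamma\Pi'$. Since $\Pi$ and $\widehat\Pi$ have equal rank,
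\begin{equation}\label{eq:angle}
\|\Pi-\widehat\Pi\|=\|\Pi'\widehat\Pi\|\le\sqrt{\gamma/\kappa}
\end{equation}
Write $C=\diag(C_1,C_2)$ and $L=[L_{ab}]$ in the decomposition of $\one^\perp$ defined by $\widehat\Pi$, so that $\|C_1^{-1}\|\le1/\kappa$ and $\|C_2\|\le\gamma$. Multiplying the inequality in Lemma~\ref{lem:lyap} on both sides by $\diag(C_1^{-1},I)$ gives
\begin{equation}
\begin{bmatrix}C_1^{-1}L_{11}+L_{11}^\T C_1^{-1}&Z^\T\\Z&L_{22}C_2+C_2L_{22}^\T\end{bmatrix}\preceq0,\qquad Z=L_{21}+C_2L_{12}^\T C_1^{-1}
\end{equation}
In a semi-definite block matrix, $\|Z\|_F^2$ is at most the product of the Frobenius norms of the diagonal blocks. This follows from a Gram factorization and $\|B_2^\T B_1\|_F^2=\langle B_1B_1^\T,B_2B_2^\T\rangle$. Hence $\|Z\|_F\le2\sqrt{\gamma/\kappa}\,\|L\|_F$ and $\|L_{21}\|_F\le3\sqrt{\gamma/\kappa}\,\|L\|_F$. By \eqref{eq:angle},
\begin{equation}\label{eq:inv}
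\|\Pi'L\Pi\|_F\le5\sqrt{\gamma/\kappa}\,\|L\|_F\le8\|d\|/\sqrt h
\end{equation}

\emph{The matrix $L$ is close to $-\tau I$.} Call an off-diagonal entry $L_{\ell k}$ large if it exceeds $\max\{d_\ell,d_k\}/s$. Each row and each column has fewer than $s$ large entries. Let $X$ consist of the large entries and the diagonal entries $\tau-d_k$, and let $Y$ consist of the remaining off-diagonal entries. Then $L+\tau I=X+Y$, the matrix $X$ is of the type in Lemma~\ref{lem:gauss}(c), and
\begin{equation}
\|Y\|_F^2\le\sum_{\ell\ne k}L_{\ell k}\frac{d_\ell+d_k}s=\frac{2\|d\|^2}s
\end{equation}
Let $K=L+\tau\Pi_0$. Then $K=X+\Delta$, where $\Delta=Y-\tau\one\one^\T/N$ satisfies $\|\Delta\|_F\le3\|d\|/\sqrt s$. Since $K=\Pi_0K\Pi_0$, parts (a) and (c) of Lemma~\ref{lem:gauss} give
\begin{equation}
\|\Pi K\Pi\|_F\le\frac4N\|G_0^\T KG_0\|_F=\frac4N\|G^\T KG\|_F\le\frac18\sqrt{\frac nN}\|X\|_F+16\|\Delta\|_F
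\end{equation}
Now apply part (b) to the rows of $X$, and use $KG=K\Pi G_0$ and $\Pi'K\Pi=\Pi'L\Pi$:
\begin{align}
\tfrac12\sqrt n\|X\|_F\le\|XG\|_F&\le2\sqrt N\big(\|\Pi K\Pi\|_F+\|\Pi'L\Pi\|_F+\|\Delta\|_F\big)\nonumber\\
&\le\tfrac14\sqrt n\|X\|_F+2\sqrt N\big(\|\Pi'L\Pi\|_F+17\|\Delta\|_F\big)
\end{align}
Since $n\ge\alpha N$ and $s\ge\sigma h$, it follows from \eqref{eq:inv} that
\begin{equation}\label{eq:close}
\|X\|_F+\|Y\|_F\le c_1\|d\|/\sqrt h
\end{equation}
where $c_1$ depends only on $\alpha$ and $\sigma$.

\emph{Counting the links.} Take $h_0\ge4c_1^2$. From $\|d\|\le\tau\sqrt N+\|X\|_F$ and \eqref{eq:close}, we get $\|d\|\le2\tau\sqrt N$. The $m$ nonzero off-diagonal entries of $L$ add up to $N\tau$. By the Cauchy--Schwarz inequality and \eqref{eq:close},
\begin{equation}
N\tau\le\sqrt m\cdot2c_1\tau\sqrt{N/h}
\end{equation}
Thus $m\ge Nh/(4c_1^2)$.

\section{Proof of Theorem \ref{th:rigid}}\label{app:rigid}

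\emph{The fusion rule.} Split the agents into five nonempty groups arranged in a ring. Let $\mathcal G$ be the graph that joins two agents when their groups are adjacent. This graph has no triangle, contains a cycle of length five, and has minimum degree at least two. It remains connected after deleting one vertex or two adjacent vertices.

Choose $\omega_1,\dots,\omega_N>0$ such that the ratios $\omega_k/\omega_\ell$ are distinct for distinct ordered pairs with $k\ne\ell$. In particular, the $\omega_k$ are distinct. For each edge $e=\{u,v\}$, let
\begin{equation}
x^e\defeq\frac{\omega_ue_u+\omega_ve_v}{\omega_u+\omega_v}
\end{equation}
Let $\bm\pi^0$ be uniform on these points, with mean $\bar\pi^0$ and second moment $P_0$.

We use a variant of the Horn copositive form. Let $S_{k\ell}=b_{k\ell}/(\omega_k\omega_\ell)$, where $b_{kk}=1$, $b_{k\ell}=-1$ on edges, and $b_{k\ell}=2$ otherwise. For a probability vector $x$ and $y_k=x_k/\omega_k$,
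\begin{equation}
x^\T Sx=\Big[\Big(\sum_ky_k\Big)^2-4\sum_{\text{edges}}y_ky_\ell\Big]+2\sum_{\text{non-edges}}y_ky_\ell
\end{equation}
The bracket is nonnegative by the Motzkin--Straus theorem for triangle-free graphs \cite{MS}. If $x^\T Sx=0$, the support of $x$ must lie in an edge $\{u,v\}$, where the form equals $(y_u-y_v)^2$. So the zeros of the form on the simplex are exactly the points $x^e$. For left-stochastic $A$, it follows that
\begin{equation}
f(A)\defeq\Tr(SAP_0A^\T)\ge0
\end{equation}
with equality if, and only if, $A$ maps the set $\{x^e\}$ into itself.

\emph{The only zeros of $f$ are $I$ and the matrices $x^e\one^\T$.} Let $f(A)=0$, and denote the columns of $A$ by $a_k$. For adjacent $k$ and $\ell$, the union of the supports of $a_k$ and $a_\ell$ is an edge. Call $k$ pure if $a_k$ is a basis vector. Suppose all vertices are pure, say $a_k=e_{g(k)}$. Then each edge $\{k,\ell\}$ has $g(k)\ne g(\ell)$ and $\omega_k/\omega_\ell=\omega_{g(k)}/\omega_{g(\ell)}$. This forces $A=I$.

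Otherwise, let $V$ be a connected component of the subgraph induced by the vertices that are not pure. Let $\partial V$ be the set of its outside neighbors, all of which are pure. The support of a column indexed by $V$ is an edge, and it contains the supports of the columns of all adjacent vertices. Hence all columns indexed by $V\cup\partial V$ are supported in a single edge $e=\{u,v\}$. Write them as
\begin{equation}
a_k=x^e+\frac{t_k}{\omega_k}(e_u-e_v)
\end{equation}
For adjacent $k,\ell\in V\cup\partial V$ we must have $Ax^{\{k,\ell\}}=x^e$, that is, $t_k+t_\ell=0$. So $|t_k|$ is constant on $V\cup\partial V$. For $k\in\partial V$, the quantity $(\omega_u+\omega_v)|t_k|$ equals $\omega_k\omega_v$ if $a_k=e_u$, and $\omega_k\omega_u$ if $a_k=e_v$. Two distinct vertices $k,\ell\in\partial V$ therefore have different columns, say $a_k=e_u$ and $a_\ell=e_v$. Then $\omega_k/\omega_\ell=\omega_u/\omega_v$, so $(k,\ell)=(u,v)$.

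Thus $\partial V$ is empty, a single vertex, or an edge. Deleting it leaves $\mathcal G$ connected, so $V\cup\partial V$ contains every vertex. The odd cycle now forces all $t_k$ to vanish, and $A=x^e\one^\T$.

\emph{Growth of $f$ near $I$.} For $e=\{u,v\}$, the entry $[Sx^e]_j$ is a positive multiple of $b_{ju}+b_{jv}$. It is zero for $j\in e$. It is positive for $j\notin e$, because there is no triangle. For $j\ne r$, some edge contains $r$ and avoids $j$. Hence $SP_0=\E[(S\bm\pi^0)(\bm\pi^0)^\T]$ has zero diagonal and positive off-diagonal entries. With $m(A)\defeq\sum_{j\ne r}a_{jr}\le N$, expansion around $I$ gives
\begin{equation}
f(A)=2\sum_{j\ne r}a_{jr}[SP_0]_{jr}+O(m(A)^2)
\end{equation}
So $f\ge c_1m$ on an open neighborhood $\mathcal O_1$ of $I$ among left-stochastic matrices, for some $c_1>0$.

\emph{Excluding a missing link.} Fix $\ell\ne k$, and let $\mathcal A$ be the compact set of left-stochastic matrices with $a_{\ell k}=0$. Put $q(A)=e_\ell^\T(I-A)\bar\pi^0$, so that $|q|\le m$. Apart from $I$, the zeros of $f$ in $\mathcal A$ are the matrices $x^e\one^\T$ with $\ell\notin e$. At these matrices $q=\bar\pi^0_\ell>0$, so $q>\bar\pi_\ell^0/2$ on an open neighborhood $\mathcal O_2$ of them. On $\mathcal A\setminus(\mathcal O_1\cup\mathcal O_2)$, the function $f$ is bounded away from zero. Considering the three regions separately, we find $\epsilon,c_2>0$ with $f+\epsilon q\ge2c_2m$ on $\mathcal A$.

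For $P\in\mathbb S$, define
\begin{equation}
g_P(A)\defeq\Tr[S(APA^\T-P)]+\epsilon\,e_\ell^\T(I-A)P\one
\end{equation}
Then $g_{P_0}=f+\epsilon q$, and $|g_P(A)-g_{P_0}(A)|\le c_3\|P-P_0\|\,m(A)$ for some constant $c_3$. Hence $g_P\ge c_2m$ on $\mathcal A$ for all $P$ in an open neighborhood $\mathcal U_{\ell k}$ of $P_0$.

Suppose a primitive network has $\bar a_{\ell k}=0$ and $P_p\in\mathcal U_{\ell k}$. Then $\bm A\in\mathcal A$ almost surely, and \eqref{eq:perron} gives
\begin{equation}
0=\E\,g_{P_p}(\bm A)\ge c_2\,\E\,m(\bm A)
\end{equation}
So $\bm A=I$ almost surely, which contradicts primitivity.

\emph{The open set.} The second moments of batch solutions form a convex set that contains $P_0$. This set has nonempty interior in $\mathbb S$, since no nonzero quadratic form vanishes on the simplex. Its interior points have positive entries and come arbitrarily close to $P_0$. Let $\mathcal U$ be the intersection of this interior with all the sets $\mathcal U_{\ell k}$.

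If $N$ is a multiple of five, take groups of equal size. For $\omega=\one$ we would have $\bar\pi^0=\one/N$ and $P_0=(I+W)/(2N)$, where $W$ is the transition matrix of the simple random walk on $\mathcal G$. The eigenvalues of $W$ on $\one^\perp$ belong to $\{\cos(2\pi/5),0,\cos(4\pi/5)\}$. The condition number would then be
\begin{equation}
\frac{1+\cos(2\pi/5)}{1+\cos(4\pi/5)}<6.9
\end{equation}
By continuity, it stays below $7$ on $\mathcal U$ if we choose an admissible $\omega$ close to $\one$ and take the neighborhoods small.

\section{Proof of Theorem \ref{th:msd}}\label{app:msd}

We use the following consequence of uniqueness in \eqref{eq:perron}. If a random probability vector $\bm\phi$ is independent of a primitive network $\bm A$, and $\bm A\bm\phi$ has the same law as $\bm\phi$, then $\bar p=\E\bm\phi$ and $P_p=\E\bm\phi\bm\phi^\T$.

\emph{Part (a).} Let $\sigma_k^2=[C_\pi]_{kk}$. We first find a positive random probability vector $\bm\phi$ that takes at most three values and has the means and variances of $\bm\pi$. If all $\sigma_k$ vanish, take $\bm\phi=\bar\pi$. Otherwise, let $\sigma_+=\sum_k\sigma_k$. Since $\sum_k\bm\pi_k$ is constant, each $\sigma_k$ is at most $\sigma_+/2$. Form three groups: the longest initial segment of agents whose $\sigma_k$ add up to at most $\sigma_+/2$, the next agent, and the remaining agents. The shares $s=(s_1,s_2,s_3)^\T$ of these groups in $\sigma_+$ are each at most $1/2$.

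We need a random vector $\bm\xi\in\R^3$ with zero mean, unit variances, entries at least $-1$, and $s^\T\bm\xi=0$. If one share is zero, the other two are equal, and we use a random sign and its negative. Otherwise, the triangle inequalities give three unit vectors in the plane whose Gram matrix $Q$ satisfies $Qs=0$. The $3\times3$ matrix $\one\one^\T+Q$ is positive semi-definite with nonnegative entries. By \cite{MM}, such a matrix equals $\sum_ab_ab_a^\T$ for at most three nonzero vectors $b_a\ge0$. Let $\one+\bm\xi=b_a/(s^\T b_a)$ with probability $(s^\T b_a)^2$. From $(\one\one^\T+Q)s=\one$, the probabilities add up to one and $\E\bm\xi=0$. The covariance is $Q$, and $s^\T\bm\xi=0$. Now set $\bm\phi_k=\bar\pi_k+\sigma_k\bm\xi_j$ for agent $k$ in group $j$. These entries are positive because $\sigma_k<\bar\pi_k$.

Let $x^1,\dots,x^r$, with $r\le3$, be the values of $\bm\phi$. For each $a$, consider the polytope of left-stochastic matrices with $Ax^b=x^a$ for all $b$. It contains $x^a\one^\T$ and is defined by nonnegativity and at most $4N$ equations. It therefore has a vertex $A^a$ with at most $4N$ nonzero entries.

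We modify $A^1$ to make it primitive. Its $\ell$-th row $\rho_\ell^\T$ satisfies $\rho_\ell^\T x^b=x^1_\ell>0$ for all $b$. By Carath\'eodory's theorem for cones, there is a vector $v_\ell\ge0$, supported on at most three points of the support of $\rho_\ell$, with $v_\ell^\T x^b=1$ for all $b$. Replace $\rho_\ell$ by $\rho_\ell+t(v_{\ell-1}-v_\ell)$, with cyclic indices and small $t>0$. The matrix stays in its polytope and gains at most $3N$ nonzero entries. Rows $\ell$ and $\ell+1$ now have positive entries in a common column.

View $A^1$ as a Markov chain whose transition laws are its columns. All states are recurrent, since $A^1x^1=x^1>0$. States $\ell$ and $\ell+1$ are reached in one step from a common state, so they belong to the same communicating class and the same cyclic class. This holds for every $\ell$, so $A^1$ is primitive.

Let $\bm A=A^a$ with probability $\mathbb P(\bm\phi=x^a)$. This network is primitive because $A^1\otimes A^1$ is. It has at most $15N$ links, and it preserves the law of $\bm\phi$.

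\emph{Part (b).} We have $\Gamma_{kk}-[C_\pi]_{kk}=\sum_{\ell\ne k}[P_\pi]_{k\ell}>0$. Hence there is $\theta\in[0,1)$ with $\sum_kc_k[C_\pi]_{kk}=\theta\sum_kc_k\Gamma_{kk}$. It suffices to obtain $\bar p=\bar\pi$ and $C_p=\theta\Gamma$, for which we use the classical random exchange model with a Dirichlet stationary law \cite{KMP,McK}.

For $\theta>0$, let $a=1/\theta-1$. Pick an edge $\{k,\ell\}$ of the graph uniformly and draw $\bm b\sim\mathrm{Beta}(a\bar\pi_k,a\bar\pi_\ell)$. Let $\bm A$ be the identity with columns $k$ and $\ell$ both replaced by $\bm be_k+(1-\bm b)e_\ell$. The diagonal of $\bm A$ is positive. So the chain $\E(\bm A\otimes\bm A)$ can stay in place, and it can move either coordinate along any edge while the other stays fixed. The network is therefore primitive.

Let $\bm\phi\sim\mathrm{Dirichlet}(a\bar\pi)$. The ratio $\bm\phi_k/(\bm\phi_k+\bm\phi_\ell)$ has the law of $\bm b$ and is independent of $\bm\phi_k+\bm\phi_\ell$ and the other entries. Thus $\bm A\bm\phi$ has the law of $\bm\phi$, whose mean is $\bar\pi$ and whose covariance is $\Gamma/(a+1)=\theta\Gamma$. For $\theta=0$, take $\bm b=\bar\pi_k/(\bar\pi_k+\bar\pi_\ell)$ and $\bm\phi=\bar\pi$.

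\end{document}
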